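# Sampling the Whole Pareto Set of Strongly Convex Objectives: Short Restarts Pay a Harmonic Exponent, One Trajectory Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pareto set can be sampled by many short independent runs of an optimizer or by one long trajectory that moves along it. We determine the gap between these strategies for $k$ smooth strongly convex objectives on $\mathbb R^d$, with no nondegeneracy assumption. Let $N$ be the number of $\varepsilon$-balls needed to cover the Pareto set, let $n=\min(k-1,d)$, and let $H_n=1+\frac12+\dots+\frac1n$. For fixed $k$ and condition number, and up to logarithmic factors, $N^{H_n}$ independent runs with suitable random weights cover the Pareto set to accuracy $5\varepsilon$. In the worst case this exponent cannot be improved by any ensemble of non-communicating runs that each make $\varepsilon^{-o(1)}$ exact oracle calls, at any condition number above one. In contrast, we construct a Markov chain that covers the Pareto set in $N$ steps up to logarithmic factors, with one approximate scalarized solve per step. Both algorithms need only stochastic gradients. A dimension-free Carathéodory theorem for Pareto sets extends the upper bounds to arbitrarily many objectives, when $N$ is measured at a polynomially finer resolution.

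**Key words.** Stochastic Multi-Objective Optimization, Pareto Set, Sampling, Covering Number, Oracle Complexity

**MSC codes.** 90C29, 90C15, 68Q25, 60J22

## 1. Introduction

A problem with competing objectives is solved by a set of tradeoffs, its Pareto set. When the objectives are expectations, this set has to be explored with noisy gradients. The stochastic multigradient method [7] seeks one point at a time, and its direction is biased [7, 17].

Jones, Congedo and Le Maître [5] proposed to explore the whole set with one trajectory driven by tangential noise. Their main theorem states that each Pareto point is eventually approached, without a rate in terms of the size of the set. In their Section 5.4 they argue informally that a trajectory is preferable to an ensemble of separate optimizations, because separate runs land in redundant places. This raises two questions. How quickly can a trajectory sample the whole Pareto set? How much worse is the best ensemble?

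The natural benchmark is the covering number $N$ of the Pareto set at hand. Such instance-wise benchmarks are standard for approximate Pareto sets in objective space [2]. A grid of scalarization weights, as in [1], has order $\varepsilon^{-(k-1)}$ points however small the set is; see also [16]. SURF [3] redistributes the weights, with a convergence theorem for two objectives under a nondegeneracy condition. Related methods for more objectives use the Jacobian of the map from weights to solutions [4, 15]. Pareto sets can be singular even for quadratics [12], and we impose no condition on this Jacobian.

Our first contribution is the exact exponent of restarts for smooth strongly convex objectives. Uniform random weights can need order $N^{k-1}$ runs. We give a distribution of weights, independent of the objectives, that needs about $N^{H_n}$ runs (Theorem 4.1). No ensemble of runs with $\varepsilon^{-o(1)}$ exact oracle calls each has a better worst-case exponent, even if every run is adaptive (Theorem 4.2 and Corollary 4.3). For $d\ge k-1$ the exponent is thus $1$ for two objectives, $3/2$ for three, $11/6$ for four, and about $\ln k$ for many.

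Our second contribution is a tangential dynamics with exponent one (Theorem 5.1). It is a Markov chain, keeps no archive, and uses no Hessians. From three objectives and two variables on, one trajectory is therefore polynomially better in the worst case than every ensemble of short runs. The chain differs from the algorithm of [5], and we use none of the results of that paper.

Our third contribution concerns many objectives. Every Pareto point is within $\varepsilon$ of a Pareto point of a subproblem whose number of objectives is logarithmic in a covering number, with constants independent of $k$ and $d$ (Theorem 3.3). This removes the exponential dependence on $k$ from the prefactors, at a polynomial loss in resolution (Corollary 5.4).

Section 2 fixes the setting. Section 3 introduces a density on weights whose maximum governs restarts and whose mean governs the dynamics. Section 4 treats restarts, Section 5 treats the dynamics, and Section 6 concludes.

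## 2. Background on Stochastic Multi-Objective Optimization

We minimize $g_i(x)=\mathbb E[f_i(x,W)]$, $i=1,\dots,k$, over $\mathbb R^d$, with $k\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(z,r)$ for a closed ball, and $\Delta$ for the probability simplex in $\mathbb R^k$. The volume $\omega_j$ of the unit ball of $\mathbb R^j$ satisfies $(2/\sqrt j)^j\le\omega_j\le(5/\sqrt j)^j$. The letter $C$ denotes universal constants, and $H_0=0$.

**Assumption 2.1.** Each $g_i$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. An oracle call returns unbiased estimates of the $k$ gradients, each with mean square error at most $\sigma^2$, using fresh randomness. We know $x_0$ and $R$ such that the Pareto set $P$ lies in $\mathbb B(x_0,R/2)$.

This assumption holds throughout. For $w\in\mathbb R_+^k\setminus\{0\}$ let $x(w)$ minimize $\sum_iw_ig_i$. It is classical that $P=x(\Delta)$; see [12]. Let $J(z)$ be the $d\times k$ matrix with columns $\nabla g_i(z)$. Then $J(x(w))w=0$, and Assumption 2.1 gives

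$$|w|_1\,|z-x(w)|\le|J(z)w|\le\kappa|w|_1\,|z-x(w)|,\tag{2.1}$$

$$|(J(z)-J(z'))\zeta|\le\kappa|z-z'|\,|\zeta|_1\qquad(\zeta\in\mathbb R^k).\tag{2.2}$$

The minimizers of the $g_i$ lie in $P$, so $|\nabla g_i|\le\kappa R$ on $P$. Hence $|x(\lambda)-x(\lambda')|\le\kappa R|\lambda-\lambda'|_1$ on $\Delta$, and $P$ is compact and connected.

**Definition 2.2 (Covers).** $N(r)$ is the least number of balls of radius $r$ that cover $P$. An *$r$-cover* is a finite set at Hausdorff distance at most $r$ from $P$.

**Definition 2.3 (Support size).** $m(\varepsilon)$ is the least $m$ such that for every $y\in P$ some $\mu\in\Delta$ with at most $m$ nonzero entries satisfies $|J(y)\mu|\le\varepsilon$.

By (2.1), such a $\mu$ has $|x(\mu)-y|\le\varepsilon$. By Carathéodory's theorem, $m(\varepsilon)\le n+1$, where $n=\min(k-1,d)$.

We fix $0<\varepsilon\le R$ and set

$$L=\lceil\log_2(k\kappa R/\varepsilon)\rceil,\qquad\Lambda_m=(2k\kappa L)^{C_0m},$$

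where $C_0$ is a sufficiently large universal constant. For fixed $k$ and $\kappa$ and $m\le k$, the factor $\Lambda_m$ is polylogarithmic in $R/\varepsilon$.

The weights in $\Delta\cap2^{-L}\mathbb Z^k$ yield an $\varepsilon$-cover $\mathcal N\subset P$ with $\ln|\mathcal N|\le k(L+1)$. Suppose that in i.i.d. trials each of $|\mathcal N|$ events has probability at least $\alpha$. The expected number of trials until all have occurred is then at most

$$\sum_{t\ge0}\min\{1,|\mathcal N|e^{-\alpha t}\}\le3kL/\alpha.\tag{2.3}$$

## 3. Geometry of the Pareto Set

### 3.1. Covering Numbers from Gradients

We begin with one upper and one lower bound on covering numbers.

**Lemma 3.1.** *For $s\ge r>0$, the part of $P$ in any ball of radius $s$ is covered by at most $(8\kappa^2s/r)^{k-1}$ balls of radius $r$.*

*Proof.* Take $y$ in this part and let $K=\{\lambda\in\Delta:|J(y)\lambda|\le2\kappa s\}$. This set is convex and has positive $(k-1)$-volume. Let $y_a=x(\lambda_a)$ be points of the part with mutual distances greater than $r$. By (2.1), $\lambda_a\in K$ and $x(K)\subset\mathbb B(y,2\kappa s)$. Therefore $|J(y_a)\lambda|\le4\kappa^2s$ for $\lambda\in K$.

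Put $t=r/(8\kappa^2s)$. By (2.1), $x$ maps $(1-t)\lambda_a+tK$ into $\mathbb B(y_a,r/2)$. These subsets of $K$ are thus disjoint, so there are at most $t^{-(k-1)}$ of them. A maximal family of points $y_a$ gives the cover. ∎

In particular, every $5\varepsilon$-cover has at least $(40\kappa^2)^{-(k-1)}N(\varepsilon)$ points.

**Lemma 3.2.** *Let $y\in P$ and $a>0$. Let $V\subset\mathbb R^k$ be a $j$-dimensional subspace on which $|J(y)\zeta|\ge4\kappa a|\zeta|_1$. Let $\mathcal W\subset\mathbb R^k_+$ be a compact subset of a translate of $V$, on which $\frac12\le|w|_1\le2$ and $|J(y)w|\le a$. Then for all $r>0$,*

$$N(r)\ge\frac{\operatorname{vol}_j(J(y)\mathcal W)}{\omega_j(8\kappa r)^j}.$$

*Proof.* By (2.1), $|x(w)-y|\le2a$ on $\mathcal W$. For $w,w'\in\mathcal W$, (2.1) and (2.2) give

$$\begin{aligned}2\kappa|x(w)-x(w')|&\ge|J(x(w))(w'-w)|\\&\ge|J(y)(w'-w)|-2\kappa a|w'-w|_1\ge\tfrac12|J(y)(w'-w)|.\end{aligned}$$

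So the weights that $x$ sends into one ball of radius $r$ have an image under $J(y)$ of diameter at most $8\kappa r$. Comparing volumes finishes the proof. ∎

The next theorem says that a small Pareto set needs few objectives at a time.

**Theorem 3.3.** *For every $A\ge10^8\kappa^4$,*

$$m(\varepsilon)\le\max\Big\{1,\ \frac{6\ln N(\varepsilon/A)}{\ln A}\Big\}.$$

The proof is in Appendix B. The closest earlier result we know is that of Li and Siegel [8], who bound sparse linear approximation by the entropy of a fixed symmetric convex hull. Here the weights must be nonnegative, the gradients change with $y$, and only the entropy of the nonconvex set $P$ is available.

### 3.2. A Density on the Weights

Fix $m$ with $m(\varepsilon)\le m\le k$. The choice $m=n+1$ is always valid.

A *chart* is a list $(i_l,t_l)_{l=1}^m$ with $i_l\in\{1,\dots,k\}$ and $t_l\in\{0,\dots,L\}$. There are $n_c=(k(L+1))^m$ charts. A chart defines the $k\times m$ matrix $B$ with columns $b_le_{i_l}$, where $b_l=2^{-t_l}/\sum_{l'}2^{-t_{l'}}$. We also use $B$ to name the chart. For $u\in U=[1,4]^m$ put

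$$x_u=x(Bu),\qquad M_u=J(x_u)B.$$

We have $|B\xi|_1\le|\xi|$, $1\le|Bu|_1\le4$ and $M_uu=0$. Hence, for $u,v\in U$ and in operator norm,

$$|x_u-x_v|\le|M_u(v-u)|\le4\kappa|x_u-x_v|,\qquad\|M_u-M_v\|\le\kappa|x_u-x_v|,\qquad\|M_u\|\le\kappa R.\tag{3.1}$$

**Lemma 3.4.** *For each $y\in P$ there are a chart and $u^*\in[\frac32,3]^m$ with $|x_{u^*}-y|\le2\varepsilon$.*

*Proof.* Take $\mu$ from Definition 2.3 and $m$ distinct indices $i_l$ that include its support. Set $w_{i_l}=\max\{\mu_{i_l}/|\mu|_\infty,2^{-L}\}$ and set the other entries of $w$ to zero. Since $|w|_1\ge1/|\mu|_\infty\ge1$,

$$|x(w)-y|\le|J(y)w|/|w|_1\le\varepsilon+m2^{-L}\kappa R\le2\varepsilon.$$

Write $w_{i_l}=2^{-t_l}u^*_l/3$ with $0\le t_l\le L$ and $u^*_l\in[\frac32,3]$. Then $Bu^*$ is a multiple of $w$. ∎

For a $d\times m$ matrix $M$ and $r>0$ define

$$\|\xi\|_{M,r}^2=|\xi|^2+r^{-2}|M\xi|^2,\qquad D_r(M)=\det(I+r^{-2}M^\top M)^{1/2}.$$

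We use three elementary facts.

- A ball of radius $t$ in this norm has volume $\omega_mt^m/D_r(M)$.
- If $\|M-M'\|\le ar$, the two norms agree within a factor $1+a$. The two values of $D_r$ then agree within a factor $(1+a)^m$.
- Halving $r$ multiplies the norm by a factor in $[1,2]$, and $D_r$ by a factor in $[1,2^m]$.

**Theorem 3.5 (Maximum and mean).** *In every chart and for every $r>0$,*

$$\text{(a)}\ \ \max_{u\in U}D_r(M_u)\le(33\kappa^2)^mN(r)^{H_{m-1}},\qquad\text{(b)}\ \ \int_UD_r(M_u)\,du\le(135\kappa^2)^mN(r).$$

*Proof.* (a) Let $s_1\ge\dots\ge s_m$ be the square roots of the eigenvalues of $M_u^\top M_u$. Since $M_uu=0$, we have $s_m=0$. Suppose $s_j>0$, and let $V_j$ be spanned by the first $j$ eigenvectors. Put $a=s_j/(4\kappa)$ and

$$\mathcal W=\big\{B\big(u/|Bu|_1+\xi\big):\ \xi\in V_j,\ |M_u\xi|\le a\big\}.$$

Here $|\xi|\le\frac14$, while each entry of $u/|Bu|_1$ is at least $\frac14$. So these weights are nonnegative, with $\ell_1$ norm in $[\frac34,\frac54]$. On $V_j$ we have $|M_u\xi|\ge s_j|\xi|\ge4\kappa a|B\xi|_1$. Finally, $J(x_u)\mathcal W$ is a $j$-dimensional ball of radius $a$. Lemma 3.2 with $V=BV_j$ gives

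$$s_j\le32\kappa^2\,r\,N(r)^{1/j}.$$

Insert this in $D_r(M_u)\le\prod_{j=1}^{m-1}(1+s_j/r)$.

(b) Cover $P$ by $N(r)$ balls of radius $r$. Fix one ball and a $u$ with $x_u$ in it, if there is one. Let $x_v$ lie in the same ball. Then $|v-u|\le3\sqrt m$, and (3.1) gives

$$\|v-u\|_{M_u,r}\le9\kappa\sqrt m,\qquad D_r(M_v)\le(3\kappa)^mD_r(M_u).$$

These $v$ contribute at most $\omega_m(9\kappa\sqrt m)^m(3\kappa)^m\le(135\kappa^2)^m$ to the integral. Sum over the balls. ∎

### 3.3. Estimation from Stochastic Gradients

A *probe* at $(B,u)$ returns estimates $(\hat x,\hat M)$. It is *accurate* if $|\hat x-x_u|\le\varepsilon$ and $\|\hat M-M_u\|\le\varepsilon$.

**Lemma 3.6.** *For $\delta\in(0,1)$ there is a probe whose law depends only on $(B,u)$, which is accurate with probability at least $1-\delta$, and which makes at most $C(\kappa+\kappa^2\sigma^2/\varepsilon^2)L\ln(2k/\delta)$ oracle calls.*

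The construction is standard and is recalled in Appendix C. The weights are fixed during a probe, so the multigradient bias does not arise.

## 4. Covering the Pareto Set with Independent Restarts

### 4.1. Random Weights That Attain the Harmonic Exponent

Uniform weights are a poor choice. Take $g_1=\frac12|x-e_1|^2$ and $g_2=\dots=g_k=\frac12|x|^2$. Then $P$ is a unit segment, but a uniform weight lands within $\varepsilon<1$ of $e_1$ with probability $\varepsilon^{k-1}$.

Instead, let each restart draw a chart and a point $u\in U$ uniformly, probe there, and output $\hat x$.

**Theorem 4.1.** *Let $m(\varepsilon)\le m\le k$, $p\in(0,\frac12)$, $T\ge\Lambda_mN(\varepsilon)^{H_{m-1}}/p$ and $\delta\le p/T$. Then $T$ independent restarts output a $5\varepsilon$-cover with probability at least $1-2p$.*

*Proof.* Fix $y\in\mathcal N$ and take the chart and $u^*$ of Lemma 3.4. The ellipsoid $\|u-u^*\|_{M_{u^*},\varepsilon}\le\frac12$ lies in $U$. On it $|x_u-y|\le\frac52\varepsilon$, by (3.1). By Theorem 3.5(a), a restart draws this chart and a point of this ellipsoid with probability

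$$\frac{\omega_m}{n_c\,6^mD_\varepsilon(M_{u^*})}\ge\frac{N(\varepsilon)^{-H_{m-1}}}{n_c(C\kappa^2\sqrt m)^m}.$$

By (2.3) and Markov's inequality, this happens for every $y\in\mathcal N$ within $T$ restarts with probability at least $1-p$. With probability at least $1-p$ all probes are accurate. On both events, each output is within $\varepsilon$ of $P$, and each point of $P$ is within $\varepsilon+\frac52\varepsilon+\varepsilon$ of an output. ∎

Taking $m=n+1$ gives the exponent $H_n$.

### 4.2. No Ensemble of Short Runs Does Better

A *run of length $Q$* is any adaptive randomized procedure that makes fewer than $Q$ oracle calls and then outputs a point. In this subsection the oracle returns the exact values and gradients of all objectives. An *ensemble* is a collection of runs that do not see each other's oracle answers.

The runs may differ from one another and may share random bits. A procedure with several outputs is therefore also covered: it counts as several runs with the same random bits.

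**Theorem 4.2.** *Fix $k$, $d$, $\kappa>1$, $A\ge1$ and integers $1\le n_1<\dots<n_\ell\le n$. Put*

$$\Gamma=1+\sum_{j=1}^{\ell-1}\Big(1-\frac{n_j}{n_{j+1}}\Big),\qquad\mathsf N=\varepsilon^{-n_1}.$$

*There is $c>0$ such that for all small $\varepsilon$ there is a finite family of $C^\infty$ problems with the following properties.*

1. *Each satisfies Assumption 2.1 with $x_0=0$ and $R=2$, and has $c\mathsf N\le N(\varepsilon)\le\mathsf N/c$.*
2. *Suppose that an ensemble of $T$ runs of length $Q$, on each problem of the family and with probability at least $\frac12$, has an output within $A\varepsilon$ of every Pareto point. Then $T\ge c\,Q^{1-\ell}\mathsf N^{\Gamma}$.*

The proof nests the classical hidden bump construction [11]. Inside each bump the Pareto set gains dimensions. The radii are chosen so that all levels obey the same covering bound.

*Proof.* Constants $c$ may depend on the fixed parameters.

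*Construction.* Put $\rho_j=\varepsilon\mathsf N^{1/n_j}$ for $j\le\ell$, so that $\rho_1=1$, and put $\rho_{\ell+1}=A\varepsilon$. For small $\varepsilon$ we have $\rho_{j+1}\le\rho_j/4$. Let $\chi$ be smooth, equal to $1$ on $\mathbb B(0,\frac12)$, and supported in the open unit ball. Let $\beta\in(0,\frac12]$ be a small constant.

Set $z_1=0$. Given $z_j$, let

$$Z_j=z_j+[0,\beta\rho_j/(2n)]^{n_j}\times\{0\}.$$

Draw $z_{j+1}$ uniformly from the points of $z_j+3\rho_{j+1}\mathbb Z^d$ in $Z_j$. The number $G_j$ of these points satisfies

$$G_j\ge c\,\mathsf N^{1-n_j/n_{j+1}}\quad(j<\ell),\qquad G_\ell\ge c\,\mathsf N.\tag{4.1}$$

Write $\mathbb B_j=\mathbb B(z_j,\rho_j)$. Then $\mathbb B_{j+1}\subset\mathbb B(z_j,\rho_j/2)$. Given $z_j$, the $G_j$ possible balls $\mathbb B_{j+1}$ are disjoint.

With $n_0=0$, call $\{i:n_{j-1}<i\le n_j\}$ *block $j$*. For $i$ in block $j$ let

$$h_i(x)=\beta\rho_j\,\langle e_i,x-z_j\rangle\,\chi\big((x-z_j)/\rho_j\big).$$

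Let $h_i=0$ for $n_\ell<i\le k$, so in particular $h_k=0$. Define

$$g_i(x)=\tfrac{1+\kappa}2\big(\tfrac12|x|^2-h_i(x)\big).$$

The Hessians of the $h_i$ are $O(\beta)$, uniformly in $\rho_j$. For small $\beta$, those of the $g_i$ lie between $I$ and $\kappa I$. The Pareto points are the solutions of $x=\sum_i\lambda_i\nabla h_i(x)$ with $\lambda\in\Delta$. In particular $P\subset\mathbb B_1$.

*Size of the Pareto set.* Let $y\in Z_\ell$ and let $i$ be in block $j$. Then $\nabla h_i(y)=\beta\rho_je_i$, and

$$0\le y_i\le\tfrac\beta{2n}(\rho_j+\dots+\rho_\ell)\le\beta\rho_j/n.$$

Take $\lambda_i=y_i/(\beta\rho_j)$ and put the remaining weight on $g_k$. This shows that $Z_\ell\subset P$, so $N(\varepsilon)\ge c\mathsf N$.

Conversely, let $x\in P$ and let $j\le\ell$ be the largest index with $x\in\mathbb B_j$. The later blocks have $\nabla h_i(x)=0$. So $x$ is a Pareto point of the $n_j+1$ objectives $g_1,\dots,g_{n_j},g_k$. Lemma 3.1 applied to these subproblems gives

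$$N(\varepsilon)\le\sum_{j\le\ell}(8\kappa^2\rho_j/\varepsilon)^{n_j}\le\mathsf N/c.$$

*One run.* Fix the random bits. A run produces at most $Q$ points, namely its queries and its output. For $2\le j\le\ell$, let $F_j$ be the event that one of them lies in $\mathbb B_j$.

Consider the truncated problem in which $h_i=0$ for all blocks from $j$ on. It depends only on $z_1,\dots,z_{j-1}$, and it agrees with the true problem outside $\mathbb B_j$. The runs on the two problems coincide up to and including their first point in $\mathbb B_j$. Hence $F_j$ is the event that the truncated run has a point in $\mathbb B_j$. It is determined by $z_1,\dots,z_j$, and

$$\mathbb P(F_j\mid z_1,\dots,z_{j-1})\le Q/G_{j-1}.$$

Given $z_1,\dots,z_\ell$ the output is fixed, and it lies in $\mathbb B_{\ell+1}$ with probability at most $1/G_\ell$. If it lies there, all the $F_j$ occur. By (4.1),

$$\mathbb P(\text{output}\in\mathbb B_{\ell+1})\le\frac{Q^{\ell-1}}{G_1\cdots G_\ell}\le\frac{Q^{\ell-1}}{c\,\mathsf N^{\Gamma}}.$$

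*The ensemble.* Since $z_{\ell+1}\in P$, a successful ensemble has an output in $\mathbb B_{\ell+1}$. Averaging over the random bits and summing over the runs gives $\frac12\le TQ^{\ell-1}/(c\mathsf N^\Gamma)$. ∎

**Corollary 4.3.** *In the setting of Theorem 4.2, each of the following holds for a suitable choice of the $n_j$, as $\varepsilon\to0$.*

- *(a) If $Q=\varepsilon^{-o(1)}$, then $T\ge N(\varepsilon)^{H_n-o(1)}$.*
- *(b) If $Q\le\varepsilon^{-b}$ with $b$ fixed and $n$ is large, then $T\ge N(\varepsilon)^{h(n,b)-o(1)}$, where $h(n,b)/\ln n\to1$ as $n\to\infty$.*
- *(c) If $n\ge2$ and $T\le N(\varepsilon)^{1+o(1)}$, then $Q\ge N(\varepsilon)^{1-1/n-o(1)}$.*

*Proof.* For (a) take $n_j=j$ for $j\le n$, so that $\Gamma=H_n$. For (c) take $(n_1,n_2)=(1,n)$.

For (b) take $n_1=\lceil\ln^2n\rceil$ and $\eta=n_1^{-1/2}$. Set $n_{j+1}=\lceil(1+\eta)n_j\rceil$ as long as this is at most $n$. Successive ratios lie in $[1+\eta,1+\eta+\eta^2]$, and $Q\le\mathsf N^{b\eta^2}$. The exponent $h=\Gamma-(\ell-1)b\eta^2$ is one plus a sum of $(1+o(1))\eta^{-1}\ln n$ terms, each equal to $(1+o(1))\eta$ as $n\to\infty$. ∎

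With exact gradients the runs of Theorem 4.1 have polylogarithmic length, so (a) shows that $H_n$ is the exact exponent. With noise their length is about $\varepsilon^{-2}$, and (b) shows that $H_n$ remains optimal to leading order in $n$.

## 5. Proposed Approach: Multiscale Tangential Dynamics

### 5.1. The Dynamics

Restarts pay for the maximum of $D_\varepsilon$. We now build a chain that pays only for its mean. It applies Gaussian noise to the weights, so that the solution moves along $P$. The noise is shaped to move the solution by about a prescribed distance, and this distance itself performs a random walk over the scales

$$r_j=2^{L-j}\varepsilon,\qquad j=1,\dots,L.$$

Note that $r_1\ge\kappa R$ and $r_L=\varepsilon$. The walk over scales follows the ideas of simulated tempering [9] and of the walk of Sinclair and Jerrum on a tree of subproblems [14]. Proposals shaped by a local metric are familiar from the Dikin walk [6].

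The state is either a rest state $o$ or a tuple $z=(B,j,u,\hat x,\hat M)$, where $(\hat x,\hat M)$ is the result of a probe at $(B,u)$. Write $\|\cdot\|_z=\|\cdot\|_{\hat M,r_j}$ and $D(z)=D_{r_j}(\hat M)\ge1$.

**Algorithm 5.1 (Multiscale tangential dynamics).** Start at $o$. One step is as follows.

- **From $o$:** draw a chart $B$ and $u\in U$ uniformly, probe, and move to $(B,1,u,\hat x,\hat M)$.
- **From $z=(B,j,u,\hat x,\hat M)$:** draw $j'=j\pm1$ with a fair coin.
  1. If $j'=L+1$, stay.
  2. If $j'=0$, move to $o$ with probability $1/D(z)$, and otherwise stay.
  3. If $1\le j'\le L$, draw a centered Gaussian $\xi$ with covariance $(I+r_j^{-2}\hat M^\top\hat M)^{-1}$. If $u+\xi\notin U$, stay. Otherwise probe at $(B,u+\xi)$ to form a state $z'$ of level $j'$, and move there with probability
  $$\min\left\{1,\ \frac{D(z')^2\exp(-\|\xi\|_{z'}^2/2)}{D(z)^2\exp(-\|\xi\|_z^2/2)}\right\}.$$
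- **Output** the point $\hat x$ of the new state, unless that state is $o$.

A step uses at most one probe and a polynomial amount of arithmetic in $k$ and $d$.

### 5.2. The Dynamics Samples the Whole Pareto Set in Nearly Linear Time

**Theorem 5.1.** *Let $m(\varepsilon)\le m\le k$, $p\in(0,\frac12)$, $T\ge\Lambda_mN(\varepsilon)/p$ and $\delta\le p/T$. Then $T$ steps of Algorithm 5.1 output a $5\varepsilon$-cover with probability at least $1-2p$.*

By Lemma 3.1, for fixed $k$ and $\kappa$ this number of samples is optimal on every instance, up to a polylogarithmic factor.

As in [5], the argument has a recurrence part and a reachability part. We state both for the *ideal chain*, in which each probe is conditioned on being accurate. An *excursion* is the piece of trajectory between consecutive visits to $o$.

**Lemma 5.2 (Recurrence).** *An excursion of the ideal chain has expected length at most $L(C\kappa^2)^mN(\varepsilon)$.*

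**Lemma 5.3 (Reachability).** *For every $y\in P$, an excursion of the ideal chain outputs a point within $4\varepsilon$ of $y$ with probability at least $\alpha=[Ln_c(Cm\kappa^2)^m]^{-1}$.*

Both are proved in Appendix A. The key point is that $\alpha$ does not involve $N(\varepsilon)$.

*Proof of Theorem 5.1.* Excursions of the ideal chain are i.i.d. By Lemma 5.3 and (2.3), the expected number of excursions needed to come within $4\varepsilon$ of every point of $\mathcal N$ is at most $3kL/\alpha$. By Wald's identity and Lemma 5.2, the expected number of steps is at most $\Lambda_mN(\varepsilon)$. All outputs of the ideal chain lie within $\varepsilon$ of $P$. By Markov's inequality, $T$ steps therefore give a $5\varepsilon$-cover with probability at least $1-p$.

The law of a probe is within $\delta$ in total variation of its conditioned law. So the actual and ideal chains can be coupled to agree for $T$ steps with probability at least $1-T\delta\ge1-p$. ∎

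The factor $\Lambda_m$ is exponential in $m$. Theorem 3.3 lets the covering number absorb it.

**Corollary 5.4 (Many objectives).** *Suppose $\varepsilon\le\operatorname{diam}P$, and let $\eta\in(0,1]$. Put $A=(2k\kappa L)^{C_1/\eta}$, with $C_1$ a large universal constant, and $N_*=N(\varepsilon/A)$. Run the algorithms for $m=1,\dots,k$ in rotation, with $\delta\le p/T$. Then $T\ge N_*^{1+\eta}/p$ steps of the dynamics in total, or $T\ge N_*^{H_n+\eta}/p$ restarts in total, give a $5\varepsilon$-cover with probability at least $1-2p$.*

*Proof.* For large $C_1$ we have $A\ge10^8\kappa^4$. Since $P$ is connected, $N_*\ge A/2$. Theorem 3.3 therefore gives $m(\varepsilon)\le6\ln N_*/\ln A$, and hence $2k\Lambda_{m(\varepsilon)}\le N_*^\eta$ for large $C_1$. The copy with $m=m(\varepsilon)\le n+1$ receives at least $T/(2k)$ steps. Apply the proofs of Theorems 4.1 and 5.1 to this copy, with the accuracy event taken over all $T$ probes. On that event the other copies add only points within $\varepsilon$ of $P$. ∎

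### 5.3. Discussion

For fixed $k$, $\kappa$ and $p$, Theorem 5.1 and Lemma 3.6 give a total of $N(\varepsilon)(1+\sigma^2/\varepsilon^2)$ oracle calls, up to logarithms. We have shown that the number of samples is nearly optimal. We do not claim this for the number of noisy oracle calls.

The lower bound is a worst-case statement. Its instances depend on $\varepsilon$, and their objectives conflict in more and more directions on smaller and smaller regions. When the mean and the maximum of $D_\varepsilon$ are comparable, restarts are as good as the dynamics.

Theorem 4.2 caps the length of every run. The excursions of the dynamics are also independent, but some of them are very long. Corollary 4.3(c) shows that long runs cannot be avoided.

Strong convexity enters through (2.1). Our results say nothing about nonconvex objectives or disconnected Pareto sets.

## 6. Conclusion

For smooth strongly convex objectives, the cost of sampling the whole Pareto set is governed by one first-order quantity, $\det(I+\varepsilon^{-2}M^\top M)^{1/2}$. Its maximum is at most of order $N^{H_n}$, and short independent runs with exact gradients pay this exponent in the worst case. Its mean is at most of order $N$, and a single tangential trajectory pays only that. The exact tradeoff between the length and the number of runs remains open for runs of polynomial length.

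## Appendix A. Proofs of Recurrence and Reachability

Let $\mathcal K$ be the kernel of the ideal chain. On the states other than $o$, define a measure $\nu$ from the uniform probability on charts, counting measure on levels, Lebesgue measure on $U$, and the conditioned law of the probe. Put

$$\psi(dz)=D(z)\,\nu(dz),\qquad\psi(o)=3^m/2.$$

We first check that the flow $\psi(dz)\mathcal K(z,dz')$ is symmetric. Between $o$ and level $1$ it equals $\frac12\nu$ in both directions. Between adjacent levels of one chart, the Gaussian proposal has density $(2\pi)^{-m/2}D(z)e^{-\|\xi\|_z^2/2}$, where $\xi=u'-u$. With respect to $du\,du'$ and the two probe laws, the flow therefore has density

$$\frac{(2\pi)^{-m/2}}{2n_c}\min\Big\{D(z)^2e^{-\|\xi\|_z^2/2},\ D(z')^2e^{-\|\xi\|_{z'}^2/2}\Big\}.\tag{A.1}$$

This is symmetric, so $\psi$ is reversible and invariant.

*Proof of Lemma 5.2.* An accurate probe has $\|\hat M-M_u\|\le r_j$, so $D(z)\le2^mD_{r_j}(M_u)$. By Theorem 3.5(b), the total mass of $\psi$ is at most $3^m/2+L(270\kappa^2)^mN(\varepsilon)$. For a chain with a finite invariant measure, the mean return time to a state of positive mass is at most the total mass divided by the mass of that state (Kac's formula; see [10, Chapter 10]). Apply this to $o$. ∎

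*Proof of Lemma 5.3.* Take the chart $B$ and the point $u^*$ of Lemma 3.4. Put $M=M_{u^*}$ and $D_j=D_{r_j}(M)$. The ellipsoids

$$E_j=\{u:\|u-u^*\|_{M,r_j}\le1/(2\kappa)\}\subset U$$

decrease with $j$ and have volume $\omega_m(2\kappa)^{-m}/D_j$. Let $S_j$ be the set of states with chart $B$, level $j$ and $u\in E_j$. Let $\nu_j$ be $\nu$ restricted to $S_j$ and normalized. Let $S_0=\{o\}$, with $\nu_0$ the point mass.

For $z\in S_j$ with $j\ge1$, (3.1) gives $|x_u-x_{u^*}|\le r_j/(2\kappa)$, and then $\|\hat M-M\|\le2r_j$. So $\|\cdot\|_z$ is within a factor $3$ of $\|\cdot\|_{M,r_j}$. Also, every state of $S_L$ has $|\hat x-y|\le\varepsilon+\frac\varepsilon2+2\varepsilon\le4\varepsilon$.

Let $z\in S_j$ and $z'\in S_{j+1}$ with $1\le j<L$. Then $\|\xi\|_{M,r_j}\le1$, so

$$\|\xi\|_z,\ \|\xi\|_{z'}\le6,\qquad D(z),\ D(z')\ge3^{-m}D_j.$$

Multiply (A.1) by $\operatorname{vol}(E_j)\operatorname{vol}(E_{j+1})$ and use $D_{j+1}\le2^mD_j$. The determinants cancel, and on $S_j\times S_{j+1}$ we obtain

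$$\psi(dz)\,\mathcal K(z,dz')\ge\gamma\,\nu_j(dz)\,\nu_{j+1}(dz'),\qquad\gamma=n_c^{-1}(Cm\kappa^2)^{-m}.\tag{A.2}$$

This also holds for $j=0$. There the flow is $\operatorname{vol}(E_1)/(2n_c)$ times $\nu_0\otimes\nu_1$, and $D_1\le2^m$ because $\|M\|\le\kappa R\le r_1$.

Let $\phi(z)$ be the probability of reaching $S_L$ before $o$ from $z$. Thus $\phi(o)=0$, $\phi=1$ on $S_L$, and $\phi=\mathcal K\phi$ elsewhere. An excursion visits $S_L$ with probability $\mathcal K\phi(o)$. Since $\int(\phi-\mathcal K\phi)\,d\psi=0$,

$$\begin{aligned}\psi(o)\,\mathcal K\phi(o)&=\int_{S_L}(\phi-\mathcal K\phi)\,d\psi=\int\phi\,(\phi-\mathcal K\phi)\,d\psi\\&=\tfrac12\iint(\phi(z)-\phi(z'))^2\,\psi(dz)\,\mathcal K(z,dz').\end{aligned}$$

Put $\bar\phi_j=\int\phi\,d\nu_j$, so that $\bar\phi_0=0$ and $\bar\phi_L=1$. By symmetry, (A.2), Jensen's inequality and Cauchy–Schwarz, the last expression is at least

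$$\gamma\sum_{j=0}^{L-1}(\bar\phi_{j+1}-\bar\phi_j)^2\ge\gamma/L.$$

Dividing by $\psi(o)$ proves the lemma. ∎

## Appendix B. Proof of Theorem 3.3

The proof combines Maurey's idea of averaging independent samples with a randomized rounding step of the kind used in discrepancy theory. We also use Šidák's inequality [13]: a centered Gaussian measure gives an intersection of symmetric slabs at least the product of their measures.

Suppose $m=m(\varepsilon)\ge2$. Then there is $y\in P$ such that, with $J=J(y)$, every $\mu\in\Delta$ with $|J\mu|\le\varepsilon$ has at least $m$ nonzero entries. Choose $\lambda\in\Delta$ with $J\lambda=0$. Write $|\mu|_0$ for the number of nonzero entries, and put $\rho=\varepsilon/(2\sqrt m)$.

*Step 1: an extremal random weight.* Among random $\mu\in\Delta$ with $\mathbb E[J\mu]=0$, minimize

$$\mathbb E\big[\,|J\mu|^2+2\rho^2|\mu|_0\,\big].$$

The admissible laws form a nonempty weakly compact set, and the cost is bounded and lower semicontinuous. So a minimizer exists. The mean of a bounded random vector lies in the convex hull of its range. Applying this to the pair formed by $J\mu$ and the cost, we may take the minimizer to have finitely many atoms.

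Averaging two independent copies halves $\mathbb E|J\mu|^2$ and at most doubles $\mathbb E|\mu|_0$. Minimality therefore gives $\mathbb E|J\mu|^2\le4\rho^2\,\mathbb E|\mu|_0$. So some atom $\mu$, with $q=|\mu|_0$, satisfies

$$|J\mu|\le2\rho\sqrt q.\tag{B.1}$$

If $q<m$, this is at most $\varepsilon$, contradicting the choice of $y$. Hence $q\ge m$.

Let $S$ be the support of $\mu$. Let $Y$ be the $(q-1)$-dimensional space of vectors supported on $S$ with zero sum. Take $\zeta\in Y$ with $\max_{i\in S}|\zeta_i|/\mu_i=1$, and split the atom equally between $\mu+\zeta$ and $\mu-\zeta$. This preserves the mean. On this atom it raises the mean of $|J\mu|^2$ by $|J\zeta|^2$, and it lowers the mean support size by at least $\frac12$. By minimality and homogeneity,

$$|J\zeta|\ge\rho\max_{i\in S}|\zeta_i|/\mu_i\qquad(\zeta\in Y).\tag{B.2}$$

*Step 2: a large set of perturbations.* Give $Y$ the Euclidean norm $|J\zeta|$. By (B.2), the functional $\zeta\mapsto\zeta_i$ has norm at most $\mu_i/\rho$. So the quadratic form $\sum_{i\in S}\zeta_i^2/\mu_i$ has trace at most $\rho^{-2}$, and fewer than $q/2$ of its eigenvalues exceed $2/(q\rho^2)$. There is therefore a subspace $V\subset Y$ of dimension $j\ge(q-1)/2$ on which

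$$|\zeta|_1^2\le\sum_{i\in S}\frac{\zeta_i^2}{\mu_i}\le\frac{2|J\zeta|^2}{q\rho^2}.\tag{B.3}$$

Note that $j\ge1$ and $q\le3j$.

Let $Z\subset V$ consist of the $\zeta$ that satisfy $|\zeta_i|\le\mu_i$ for all $i\in S$ and whose $j$ coordinates in a fixed orthonormal basis of $V$ lie in $[-\rho,\rho]$. This is an intersection of at most $4j$ symmetric slabs of half-width at least $\rho$. By Šidák's inequality, the Gaussian measure with covariance $\rho^2I$ gives $Z$ mass at least $(2/3)^{4j}$. Its density is at most $(\sqrt{2\pi}\rho)^{-j}$. Consequently

$$\operatorname{vol}_j(JZ)\ge(\rho/3)^j,\qquad|J\zeta|\le\rho\sqrt q\ \ \text{on }Z.$$

*Step 3: transfer to the Pareto set.* Let $\theta=1/(17\kappa)$ and

$$\mathcal W=(1-\theta)\lambda+\theta(\mu+Z)\subset\Delta.$$

By (B.1), $|Jw|\le a:=3\theta\rho\sqrt q$ on $\mathcal W$. By (B.3) and $12\sqrt2<17$, we have $|J\zeta|\ge4\kappa a|\zeta|_1$ on $V$. Moreover $\rho\sqrt j\ge\rho\sqrt{m/3}\ge\varepsilon/4$. Lemma 3.2 with $r=\varepsilon/A$ now yields

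$$N(\varepsilon/A)\ge\Big(\frac{A\rho\sqrt j}{2040\,\kappa^2\varepsilon}\Big)^j\ge\Big(\frac A{10^4\kappa^2}\Big)^j\ge A^{j/2}\ge A^{m/6}.\qquad∎$$

## Appendix C. Proof of Lemma 3.6

Run stochastic gradient descent from $x_0$ on the scalarization with weights $Bu/|Bu|_1$, with constant step $\tau\le1/\kappa$. The exact gradient step is a contraction with factor $1-\tau$. So the mean square error after $t$ steps is at most $(1-\tau)^tR^2+\tau\sigma^2$.

Take $\tau^{-1}=C(\kappa+\kappa^2\sigma^2/\varepsilon^2)$ and $t=\lceil CL/\tau\rceil$. The error is then at most $\varepsilon/(6\kappa)$ with probability at least $\frac34$. Following [11], repeat this $C\ln(2k/\delta)$ times and select a result $\hat x$ that is within $\varepsilon/(3\kappa)$ of a majority of the results. If there is none, select any. By Hoeffding's inequality, $|\hat x-x_u|\le\varepsilon/(2\kappa)$ with probability at least $1-\delta/2$.

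Next apply the same selection, for each objective, to averages of $C(1+\sigma^2/\varepsilon^2)$ gradient samples at $\hat x$. With probability at least $1-\delta/2$ this gives a matrix $\hat J$ whose columns are all within $\varepsilon/2$ of those of $J(\hat x)$. On both events they are within $\varepsilon$ of those of $J(x_u)$. Since $|B\xi|_1\le|\xi|$, the matrix $\hat M=\hat JB$ satisfies $\|\hat M-M_u\|\le\varepsilon$.

Each probe starts from $x_0$ and uses fresh samples, so its law depends only on $(B,u)$. ∎
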